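\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{note}{Remark}[section]
\newcommand{\calc}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On Exact Erasure Probabilities of Embedded Scalar Codes over the Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(a,b,\tau)$ streaming code corrects $a$ random erasures or a burst of length $b$ within delay $\tau$. It is usually built by embedding a scalar code of length $n$ in the packet stream. Vajha, Ramkumar, Jhamtani and Kumar bounded the block-erasure probability of this scalar code over the Gilbert-Elliott channel, in a model where the code corrects only the patterns it was designed for. They left open the analysis of diagonal embedding with error propagation.

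We compute their block-erasure probability exactly. This takes $O(a^2\tau^3)$ arithmetic operations for $n\le\tau+b$, the range of their best bounds, and polynomially many whenever $n=O(\tau)$. We then drop the modeling assumption for superregular codes, which make up almost all linear rate-optimal scalar codes over exponentially large fields. For these we determine every correctable pattern and compute the true block-erasure probability in $O(a\tau^2)$ operations. For arbitrary linear rate-optimal codes, with the field part of the input, the same task is \#P-hard. For diagonally embedded superregular codes, we compute the packet-erasure probability exactly under successive decoding with error propagation, and give a fully polynomial randomized approximation scheme under maximum-likelihood decoding.
\end{abstract}

\section{Introduction}

Interactive applications cannot wait for a lost packet to be retransmitted. They rely on erasure codes that restore each packet within a fixed delay $\tau$. Network losses occur both singly and in bursts, and the Gilbert-Elliott (GE) channel \cite{gilbert,elliott} is the standard stochastic model that produces both kinds.

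Codes, however, are designed for a deterministic stand-in, the $(a,b,\tau)$ delay-constrained sliding-window (DCSW) channel of \cite{badr}, which extends the burst model of \cite{MS,MT}. Every window of $\tau+1$ slots of this channel has at most $a$ erasures, or has all its erasures within $b$ consecutive slots. We assume $1\le a\le b\le\tau$ throughout. An $(a,b,\tau)$ \emph{streaming code} meets every deadline on this channel, and the largest rate of such a code is $\frac{\tau+1-a}{\tau+1-a+b}$ \cite{badr,fong,KK}.

How these codes behave on the GE channel has mostly been measured by simulation \cite{fong,KSK}. Vajha, Ramkumar, Jhamtani and Kumar \cite{VRJK} began an analytical study, and obtained upper and lower bounds that are computable in polynomial time. Here we replace their bounds by the exact value. We also analyze the actual decoding behavior of a typical linear rate-optimal code over a large field.

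\subsubsection*{Notation}
We write $[i,j]=\{i,\dots,j\}$, $[j]=[1,j]$ and $x^+=\max\{x,0\}$. An erasure pattern is a binary string $e_1^n$ in which $1$ marks an erasure, and we identify it with its support when convenient. It is padded with $e_t=0$ for $t>n$. The weight of $e_i^j=(e_i,\dots,e_j)$ is $w(e_i^j)$, and its span is the length of the shortest interval that contains its support. The columns of a matrix $H$ indexed by $U$ form the matrix $H_U$.

\subsubsection*{Outline}
Section~\ref{sec:pre} reviews earlier work and states the problem and our contributions. Section~\ref{sec:comp} gives a method for computing probabilities over the GE channel. Section~\ref{sec:esc} uses it to evaluate the quantity bounded in \cite{VRJK}. Section~\ref{sec:sr} treats the true block-erasure probability, Section~\ref{sec:de} treats diagonal embedding, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:pre}

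\subsubsection{GE Channel}
The GE$(\alpha,\beta,\epsilon_0,\epsilon_1)$ channel is driven by a stationary Markov chain on $\{0,1\}$. The chain leaves state $0$ with probability $\alpha$ and state $1$ with probability $\beta$, where $\alpha+\beta>0$. A packet sent in state $s$ is erased with probability $\epsilon_s$, and $E_t$ indicates an erasure at time $t$. The case $\epsilon_0=\epsilon_1=\epsilon$ is the memoryless channel PEC$(\epsilon)$. Put
\[
\Psi=\begin{bmatrix}1-\alpha&\beta\\ \alpha&1-\beta\end{bmatrix},\quad
\Psi_1=\begin{bmatrix}\epsilon_0&0\\0&\epsilon_1\end{bmatrix}\Psi,\quad
\Psi_0=\Psi-\Psi_1,\quad
\Pi=\frac1{\alpha+\beta}\begin{bmatrix}\beta\\ \alpha\end{bmatrix}.
\]
Summing over the state sequence gives
\begin{equation}\label{eq:prod}
P(E_1^N=e_1^N)=[1\ \ 1]\,\Psi_{e_N}\cdots\Psi_{e_1}\Pi .
\end{equation}
In \cite{VRJK}, products of this kind are used for events specified by the weights of \emph{disjoint} windows.

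Overlapping windows with a pure weight constraint are the subject of scan statistics. Saperstein \cite{saperstein} and Naus \cite{naus} give exact formulas for exchangeable trials. Fu \cite{fu} handles Markov trials through an auxiliary chain whose size is in general exponential in the window length.

In coding, exact error probabilities are known for random linear streaming codes over large fields. Su et al.\ \cite{su} treat memoryless channels and Huang et al.\ \cite{huang} treat GE channels, both by means of Martinian's information debt \cite{debt}. Those codes are not designed for the DCSW channel. For the codes that are, \cite{VRJK} is the closest work we know.

\subsubsection{Streaming Code Construction}
An $[n,k]$ code $\calc$ \emph{corrects} a pattern $e_1^n$ if every symbol $c_i$ is determined by the unerased symbols in positions up to $i+\tau$. By induction on $i$, this holds if and only if every erased $c_i$ is determined by the symbols outside
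\begin{equation}\label{eq:Ui}
U_i=\{t\in[i,n] : e_t=1\ \text{ or }\ t>i+\tau\}.
\end{equation}
An $(a,b,\tau)$ \emph{embedded scalar code} (ESC) is a code that corrects all patterns of weight at most $a$ and all patterns of span at most $b$. This is an equivalent form of the definition in \cite{VRJK}. With $\delta=b-a$, we call an ESC \emph{rate-optimal} if
\[
n=\tau+1+\delta,\qquad k=n-b=\tau+1-a .
\]
Such codes exist for all parameters \cite{fong,KK,KSK}. Since a burst on the last $b$ positions is corrected, the first $k$ symbols can be taken as the message.

There are two ways to turn an ESC into a streaming code. Horizontal embedding (HE) fills each block of $n$ packets with parallel codewords, so a block behaves like one codeword. In diagonal embedding (DE) \cite{MT}, the packet at time $t$ is $(x_1(t),\dots,x_n(t))$, and every diagonal $(x_1(s),x_2(s+1),\dots,x_n(s+n-1))$ is a codeword with its own message.

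\subsection{Problem Setup}

Let $n\ge\tau+1$. A pattern $e_1^n$ is \emph{admissible} if each window $e_j^{j+\tau}$, $j\in[n-\tau]$, has weight at most $a$ or span at most $b$. The block-erasure probability (BEP) studied in \cite{VRJK} is
\[
P_{ESC}(n,a,b,\tau)=P(E_1^n\text{ is not admissible}).
\]
The main results there \cite[Lemmas V.2 and V.3]{VRJK} construct, for $n\le\tau+b$, sets $\hat L$ and $\hat U$ of tractable probability such that
\begin{equation}\label{eq:old}
1-P(\hat L)\le P_{ESC}(n,a,b,\tau)\le 1-P(\hat U).
\end{equation}

An actual code may also correct inadmissible patterns. We therefore consider as well its \emph{true BEP}, the probability that it does not correct $E_1^n$.

For DE the relevant measure is the packet-erasure probability (PEP), the probability that some message symbol of a given packet misses its deadline. The only computable estimate of it in \cite{VRJK} is $PEP\le kP_{ESC}$, and an analysis that accounts for error propagation is posed there as an open problem.

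\subsubsection*{Our Contributions}
\begin{enumerate}
\item We close the gap in \eqref{eq:old}. We compute $P_{ESC}$ exactly, in $O(a^2\tau^3)$ operations for $n\le\tau+b$ and in polynomially many for $n=O(\tau)$ (Theorem~\ref{thm:main}). The upper bound in \eqref{eq:old} can tend to $1$ while the exact value tends to $0$ (Remark~\ref{rem:gap}).
\item Among the linear rate-optimal ESCs over a field $\F$, all but a fraction $b2^n/|\F|$ are \emph{superregular}. We describe the patterns that these codes correct and compute their true BEP in $O(a\tau^2)$ operations (Theorem~\ref{thm:true}). For an arbitrary linear rate-optimal ESC over a given field of characteristic two, computing the true BEP is \#P-hard (Theorem~\ref{thm:hard}).
\item For DE we compute a bound on the PEP that includes error propagation and holds for every rate-optimal ESC. It is the exact PEP of a superregular ESC under successive decoding (Theorem~\ref{thm:de}). Under maximum-likelihood (ML) decoding of a superregular ESC, we compute each symbol-erasure probability exactly, and estimate the PEP to any relative accuracy in randomized polynomial time (Theorem~\ref{thm:ml}).
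\end{enumerate}
The algorithms apply to all GE parameters. Costs count arithmetic operations; for rational parameters the numbers involved have polynomial bit length.

\section{Computing Probabilities in the GE Channel}\label{sec:comp}

Reading a pattern from left to right forces us to remember the contents of a window. Instead we cut the pattern into pieces and read the pieces side by side. Such a cut goes back to \cite{saperstein,naus}, and the recursion below is the usual forward recursion on a trellis \cite{bcjr}. A Kronecker product carries the hidden channel states of the different pieces.

Partition $[N]$ into $\ell$ consecutive intervals, called \emph{tracks} and numbered from left to right. A \emph{trellis} is a layered directed multigraph, with a set of start vertices in its first layer and a set of accepting vertices in its last. The edges between two adjacent layers form a \emph{section}. In each section a fixed set of tracks is active, and every edge carries one bit for the next unread position of each active track. Every position is read exactly once, so a path through all the layers spells a pattern. The trellis \emph{recognizes} $\mathcal E\subseteq\{0,1\}^N$ if each pattern in $\mathcal E$ is spelled by exactly one path from a start vertex to an accepting vertex, and no other pattern is spelled by such a path.

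Give an edge $\xi$ the matrix $\Lambda(\xi)=\Lambda_1\otimes\cdots\otimes\Lambda_\ell$. Here $\Lambda_h=\Psi_x$ if $\xi$ carries the bit $x$ for track $h$, and $\Lambda_h=I_2$ if track $h$ is inactive. In the first layer, let $\Phi(z)$ be the identity matrix at start vertices and zero elsewhere. In later layers, let
\begin{equation}\label{eq:rec}
\Phi(z')=\sum_{\xi:\,z\to z'}\Lambda(\xi)\,\Phi(z).
\end{equation}

\begin{lem}\label{lem:trellis}
If the trellis recognizes $\mathcal E$, then
\begin{equation}\label{eq:contract}
P(\mathcal E)=\sum_{z\text{ accepting}}\ \sum_{s_0,\dots,s_\ell\in\{0,1\}}
\Phi(z)\big[(s_1,\dots,s_\ell),(s_0,\dots,s_{\ell-1})\big]\,\Pi(s_0).
\end{equation}
This takes $O(\ell4^\ell)$ additions and multiplications of nonnegative numbers per vertex and edge. If $P(\mathcal E)>0$, one backward pass then draws a pattern from $P(\,\cdot\mid\mathcal E)$.
\end{lem}

\begin{IEEEproof}
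By \eqref{eq:rec}, $\Phi(z)$ is a sum over the paths from a start vertex to $z$. By the mixed-product rule, a full path that spells $e_1^N$ contributes $M_1\otimes\cdots\otimes M_\ell$, where $M_h$ is the ordered product of the matrices $\Psi_{e_t}$ over track $h$. Its contribution to \eqref{eq:contract} is
\[
\sum_{s_0,\dots,s_\ell}\Pi(s_0)\prod_{h=1}^{\ell}M_h[s_h,s_{h-1}]=[1\ \ 1]\,M_\ell\cdots M_1\Pi ,
\]
which is $P(E_1^N=e_1^N)$ by \eqref{eq:prod}. Each pattern of $\mathcal E$ is counted once. Applying the $\ell$ factors of $\Lambda(\xi)$ one at a time gives the cost.

To sample, choose a term of \eqref{eq:contract} with probability proportional to its value. Expand the chosen entry of $\Phi$ by \eqref{eq:rec}, choose one scalar term in the same way, and continue back to the first layer. The probabilities telescope, so each path is obtained with probability proportional to its contribution.
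\end{IEEEproof}

\section{ESC over the GE Channel}\label{sec:esc}

Call a position $t$ \emph{critical} in a pattern if
\[
e_t=1,\qquad w(e_t^{t+\tau})>a,\qquad w(e_{t+b}^{t+\tau})>0 .
\]

\begin{lem}\label{lem:crit}
A pattern $e_1^n$ is inadmissible if and only if it has a critical position. Every critical position lies in $[n-b]$.
\end{lem}

\begin{IEEEproof}
If a window has weight greater than $a$ and span greater than $b$, its first erasure is critical. Conversely, let $t$ be critical. There is an erasure in $[t+b,n]$, so $t\le n-b$. The window starting at $\min\{t,n-\tau\}$ contains $[t,\min\{t+\tau,n\}]$, and therefore has weight greater than $a$ and span greater than $b$.
\end{IEEEproof}

Criticality can be read from a short summary of the window. Let $L=\tau+1-b$. For a binary string $x$ that ends in exactly $g(x)$ zeros, put
\[
\sigma(x)=\big(\min\{w(x),a+1\},\ \min\{g(x),L\}\big)\in\mathcal M=[0,a+1]\times[0,L].
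\]
The empty string has summary $o=(0,0)$. Concatenation satisfies $\sigma(xy)=\sigma(x)\circ\sigma(y)$, where
\[
(p,g)\circ(p',g')=
\begin{cases}
(\min\{p+p',a+1\},\ g'), & p'>0,\\
(p,\ \min\{g+g',L\}), & p'=0.
\end{cases}
\]
The interval $[t+b,t+\tau]$ has $L$ elements. Hence $t$ is critical if and only if $e_t=1$ and $\sigma(e_t^{t+\tau})$ lies in $K=\{a+1\}\times[0,L-1]$.

We now define a trellis $\mathcal T$. Let $r=\lceil (n-b)/\tau\rceil$ and $N=(r+1)\tau\ge n$. There are $r+1$ tracks of length $\tau$, all of them active in each of the $\tau$ sections. Every layer consists of the triples $(u,v,f)\in\mathcal M^r\times\mathcal M^r\times\{0,1\}$. For a label $x\in\{0,1\}^{r+1}$ in section $c$, put $\tilde x_h=x_h$ if $(h-1)\tau+c\le n$, and $\tilde x_h=0$ otherwise. An edge with this label joins $(u,v,f)$ to $(u',v',f')$ if and only if
\begin{align}
&u_h=\sigma(\tilde x_h)\circ u'_h\quad\text{and}\quad v'_h=v_h\circ\sigma(\tilde x_{h+1})\qquad\text{for all }h\in[r],\label{eq:uv}\\
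&f'=1\iff f=1,\ \text{ or }\ \tilde x_h=1\text{ and }u_h\circ v'_h\in K\text{ for some }h\in[r].\label{eq:flag}
\end{align}
The start vertices are those with $v=(o,\dots,o)$ and $f=0$. The accepting vertices are those with $u=(o,\dots,o)$ and $f=1$.

\begin{thm}[Exact BEP]\label{thm:main}
For every $n\ge\tau+1$, formula \eqref{eq:contract} for the trellis $\mathcal T$ equals $P_{ESC}(n,a,b,\tau)$. It is evaluated in
\[
O\Big(r\,8^r\,\tau\,\big((a+2)(\tau+2-b)\big)^{2r}\Big)
\]
operations, where $r=\lceil (n-b)/\tau\rceil$. In particular, $O(a^2\tau^3)$ operations suffice for $n\le\tau+b$.
\end{thm}

\begin{IEEEproof}
Fix a string of length $N$, and let $e$ be its first $n$ bits padded with zeros. Consider the paths that spell this string, begin at a start vertex and end with $u=(o,\dots,o)$. The first equation of \eqref{eq:uv} determines $u$ in every layer, going backward from the last. The second determines $v$ going forward, and \eqref{eq:flag} then determines $f$. A start vertex places no condition on $u$, so there is exactly one such path.

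Consider section $c$ of this path, let $h\in[r]$, and put $t=(h-1)\tau+c$. Then $u_h=\sigma(e_t^{h\tau})$ and $v'_h=\sigma(e_{h\tau+1}^{t+\tau})$, so $u_h\circ v_h'=\sigma(e_t^{t+\tau})$. Thus the final flag is $1$ exactly when some $t\in[r\tau]$ is critical. Since $r\tau\ge n-b$, Lemma~\ref{lem:crit} shows that $\mathcal T$ recognizes the strings whose first $n$ bits are inadmissible.

An edge is determined by $(x,u',v,f)$, so a section has $2^{r+2}|\mathcal M|^{2r}$ edges. Lemma~\ref{lem:trellis} with $\ell=r+1$ completes the proof.
\end{IEEEproof}

\begin{note}\label{rem:gap}
The gap in \eqref{eq:old} can be as large as possible. Take PEC$(0.1)$, $a=\tau/8$, $b=\tau/2$ and the rate-optimal length $n=11\tau/8+1$, and let $\tau\to\infty$ through multiples of $8$. By the Chernoff bound, $P_{ESC}\le nP(w(E_1^{\tau+1})>a)$ tends to $0$ exponentially fast.

With probability tending to $1$, the pattern has weight above $0.135\tau$ and has no run of equal bits longer than $\tau/200$. The set $\hat U$ of \cite{VRJK} consists of patterns of two kinds. In the first, the weight is at most $a$ plus the length of the first run of erasures. In the second, a cluster of span at most $b$ starts at the first erasure, and is followed by $\tau-a+1$ zeros or by zeros up to position $n$. A pattern as above is of neither kind, so $1-P(\hat U)\to1$.
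\end{note}

\section{Superregular ESC over the GE Channel}\label{sec:sr}

From here on $n=\tau+1+\delta$ and $k=n-b$. In this section all codes are linear over a finite field $\F$.

\subsubsection{Parity-check matrices}
Call a $b\times n$ matrix $H=[I_b\mid A]$ a \emph{staircase} if $A(j,t)=0$ whenever $t>j+\tau$. The columns of $A$ are indexed by $[b+1,n]$, and the entries with $t\le j+\tau$ are called \emph{free}.

\begin{lem}\label{lem:stair}
Every linear rate-optimal ESC has a unique staircase parity-check matrix.
\end{lem}

\begin{IEEEproof}
The code corrects the burst $[1,b]$. So for each $j\in[b]$, the symbol $c_j$ is a function of the symbols in $[b+1,\min\{j+\tau,n\}]$, and by linearity it is a linear combination of them. These $b$ relations are independent, so they span the dual code. A code has at most one parity-check matrix of the form $[I_b\mid A]$.
\end{IEEEproof}

Call a square submatrix of $A$ \emph{matchable} if its rows can be matched to its columns along free entries. A staircase, and the code it defines, is \emph{superregular} if every matchable submatrix is nonsingular. This notion comes from the theory of convolutional codes \cite{GRS,ANP}. The next lemma uses two familiar devices: filling a zero pattern at random, as in \cite{fong}, and filling it with powers of an element of large degree, as in \cite{ANP}.

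\begin{lem}\label{lem:exist}
\begin{enumerate}
\item At most a fraction $b2^n/|\F|$ of the staircases over $\F$ are not superregular.
\item Let $\gamma$ have degree greater than $b^2n$ over $\F_2$. If each free entry $A(j,t)$ is a polynomial in $\gamma$ over $\F_2$ of degree exactly $jt$, then the staircase is superregular.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
There are at most $2^n$ submatrices. The determinant of a matchable one is a nonzero polynomial of degree at most $b$ in the free entries. Part 1 follows from the Schwartz--Zippel lemma and the union bound.

For part 2, take a matchable submatrix with rows $j_1<\dots<j_m$ and columns $t_1<\dots<t_m$. One of the rows $j_1,\dots,j_i$ is matched to a column of index at least $t_i$. Hence $t_i\le j_i+\tau$, and all diagonal entries are free. By the strict rearrangement inequality, the diagonal gives the only term of highest degree in the determinant. That degree is $\sum_i j_it_i\le b^2n$, so the determinant is nonzero.
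\end{IEEEproof}

\subsubsection{Correctable patterns}
Define the nested sets $T_0=\emptyset$ and $T_j=[1,j]\cup[b+1,\min\{j+\tau,n\}]$ for $j\in[b]$. Note that $T_b=[n]$. For $U\subseteq[n]$ and $i\in[n]$, put
\[
d_j(U)=|U\cap T_j|-j,\qquad \theta(i)=\min\{j: i\in T_j\}.
\]

\begin{lem}\label{lem:rank}
Let $H$ be superregular. Then $\rank H_U=b+\min_{0\le j\le b}d_j(U)$. For $i\in U$, the symbol $c_i$ is determined by the symbols outside $U$ if and only if
\begin{equation}\label{eq:coloop}
\min_{j\ge\theta(i)}d_j(U)\ \le\ \min_{j<\theta(i)}d_j(U).
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $R=[b]\setminus U$ and $X=U\setminus[b]$. The rank of $H_U$ is $b-|R|$ plus the rank of the submatrix of $A$ with rows $R$ and columns $X$. By superregularity, the latter rank is the size of a largest matching between $R$ and $X$ along free entries. By the defect form of Hall's theorem, this size is $|R|+\min_{J\subseteq R}(|\Gamma(J)|-|J|)$, where $\Gamma(J)\subseteq X$ is the neighborhood of $J$.

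If $j=\max J$, with $j=0$ for $J=\emptyset$, then $\Gamma(J)=X\cap T_j$ and $J\subseteq R\cap[j]$. Conversely, $\Gamma(R\cap[j])\subseteq X\cap T_j$ for every $j$. So the minimum over $J$ equals
\[
\min_j\big(|X\cap T_j|-|R\cap[j]|\big)=\min_j d_j(U),
\]
which proves the rank formula.

The symbol $c_i$ is determined exactly when $\rank H_{U\setminus\{i\}}<\rank H_U$. Removing $i$ lowers $d_j$ by one for $j\ge\theta(i)$ and leaves the other $d_j$ unchanged. The minimum therefore drops exactly when \eqref{eq:coloop} holds.
\end{IEEEproof}

This criterion reduces to a single counter, which resembles the information debt of \cite{debt}. For a pattern $e_1^n$, let
\[
q_1=w(e_{b+1}^{\tau+1}),\qquad q_{i+1}=(q_i-1)^++e_{i+\tau+1}\quad(i\in[\delta]).
\]
For $i\in[\delta+1]$, let $\mathsf C_i$ be the condition
\[
\mathsf C_i:\qquad q_i=0\quad\text{or}\quad q_i+w(e_i^b)\le a .
\]

\begin{lem}\label{lem:patterns}
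Let $\calc$ be superregular.
\begin{enumerate}
\item An erased symbol $c_i$ with $i\le\delta+1$ is determined by the symbols outside $U_i$ if and only if $\mathsf C_i$ holds.
\item $\calc$ corrects $e_1^n$ if and only if $\mathsf C_{\delta+1}$ holds and $\mathsf C_i$ holds for every erased $i\le\delta$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Put $y_0=0$, $y_j=w(e_{b+1}^{j+\tau})$ for $j\in[\delta+1]$, and $\mu_i=\min_{0\le j<i}(y_j-j)$. Since $y_i-i-\mu_{i+1}=(y_i-i-\mu_i)^+$, induction gives
\begin{equation}\label{eq:q}
q_i=y_i-(i-1)-\mu_i=\max_{0\le j<i}\big(y_i-y_j-(i-1-j)\big).
\end{equation}
Fix $i\in[\delta+1]$ and write $d_j=d_j(U_i)$, with $U_i$ as in \eqref{eq:Ui}. For $j<i$ we have $d_j=y_j-j$, so $\min_{j<i}d_j=\mu_i$. Also
\[
d_b=|U_i|-b=w(e_i^b)+y_i+(\delta+1-i)-b=\mu_i+q_i+w(e_i^b)-a .
\]
For $i\le j\le\delta$, the set $T_{j+1}\setminus T_j$ contains $j+1+\tau\in U_i$, so $d_{j+1}\ge d_j$. For $\delta+1\le j<b$, this set is $\{j+1\}$, so $d_{j+1}\le d_j$. Hence $\min_{j\ge i}d_j=\min\{d_i,d_b\}$.

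If $i$ is erased, then $d_i=1+y_i-i=\mu_i+q_i$. As $\theta(i)=i$, condition \eqref{eq:coloop} becomes $\min\{q_i,\ q_i+w(e_i^b)-a\}\le0$. This is $\mathsf C_i$, and part 1 follows.

The symbols beyond position $\delta$ have deadlines at least $n$. Given $c_1,\dots,c_\delta$, they are all recovered exactly when the columns indexed by $U_{\delta+1}$ are independent. Take $i=\delta+1$ above. By the rank formula, independence means $d_b=\min_jd_j$. Since $d_j$ is nonincreasing for $j\ge\delta+1$, this says $d_b\le\mu_{\delta+1}$, that is, $q_{\delta+1}+w(e_{\delta+1}^b)\le a$. The interval $[\delta+1,b]$ has $a$ elements, so this inequality is equivalent to $\mathsf C_{\delta+1}$. Together with part 1, this proves part 2.
\end{IEEEproof}

\subsubsection{True block-erasure probability}
By Lemma~\ref{lem:patterns}, all superregular codes with given parameters have the same true BEP. We denote it by $P_{SR}(a,b,\tau)$.

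\begin{thm}[True BEP]\label{thm:true}
Every superregular code is a rate-optimal ESC, and at least a fraction $1-b2^n/|\F|$ of the linear rate-optimal ESCs over $\F$ are superregular. Their true BEP $P_{SR}(a,b,\tau)$ can be computed exactly in $O(a\tau^2)$ operations.
\end{thm}

\begin{IEEEproof}
We check the conditions of Lemma~\ref{lem:patterns}. If the pattern has weight at most $a$, then $q_i\le y_i$ gives $q_i+w(e_i^b)\le a$ for every $i$.

Suppose that the span is at most $b$. If $i\le\delta$ is erased, there is no erasure beyond $i+b-1$. Then $y_i\le i-1$, and since $b\le\tau$, also $y_i-y_j\le i-1-j$ for $1\le j<i$. By \eqref{eq:q}, $q_i=0$.

For $\mathsf C_{\delta+1}$, add $w(e_{\delta+1}^b)$ to each term of the maximum in \eqref{eq:q}. For $j=0$ the sum is $w(e_{\delta+1}^n)-\delta\le a$. For $j\ge1$ the term is at most $1$, with equality only if $e_n=1$. Moreover $w(e_{\delta+1}^b)\le a$, with equality only if $e_{\delta+1}=1$. Positions $\delta+1$ and $n$ are $\tau\ge b$ apart and are not both erased, so the sum is again at most $a$. Thus the code is an ESC.

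By Lemma~\ref{lem:stair}, the linear rate-optimal ESCs correspond to a set of staircases, and we have just shown that this set contains all superregular ones. Lemma~\ref{lem:exist} now gives the stated fraction.

To compute $P_{SR}$, use the tracks $[1,b]$ and $[b+1,n]$. Read them in $\tau$ sections, in the order
\begin{equation}\label{eq:order}
b+1,\ \dots,\ \tau;\qquad (1,\tau+1),\ \dots,\ (\delta+1,n);\qquad \delta+2,\ \dots,\ b .
\end{equation}
A vertex has three components.
\begin{itemize}
\item A counter starts at $0$ and counts the erasures in the first phase. It equals $q_i$ after the pair $(i,i+\tau)$ has been read.
\item A number $u\in[0,a+1]$ is unrestricted at the start and must be $0$ at the end. Reading a bit $x$ of the first track takes $u$ to $u'$, where $u=\min\{x+u',a+1\}$. Other sections leave $u$ unchanged.
\item A flag starts at $0$ and must end at $1$. It is raised at the $i$-th pair if $\mathsf C_i$ fails and either $e_i=1$ or $i=\delta+1$.
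\end{itemize}
For a given pattern, $u$ is determined going backward, and equals $\min\{w(e_i^b),a+1\}$ just before the $i$-th pair. This suffices to test $\mathsf C_i$. The counter and the flag are determined going forward. By Lemma~\ref{lem:patterns}, the trellis recognizes the uncorrected patterns. It has $O(a\tau)$ vertices and edges per section, and Lemma~\ref{lem:trellis} applies.
\end{IEEEproof}

\begin{note}
Let $a<b$, and consider PEC$(\epsilon)$ as $\epsilon\to0$. Counting the inadmissible patterns of weight $a+1$ by their span $d+1$ gives
\[
P_{ESC}\sim\epsilon^{a+1}\sum_{d=b}^{\tau}(n-d)\binom{d-1}{a-1}.
\]
By Lemma~\ref{lem:patterns}, an uncorrected pattern of weight $a+1$ starts at some $i\le\delta+1$, lies in $[i,i+\tau]$ and has $q_i=y_i>0$. For $i=1$ there are $\binom{\tau}{a}-\binom{b-1}{a}$ such patterns. For $i\ge2$ we need $y_{i-1}=0$ and $e_{i+\tau}=1$, which leaves $\binom{b-i}{a-1}$ patterns. Summing gives $P_{SR}\sim\binom{\tau}{a}\epsilon^{a+1}$. For the example $(a,b,\tau)=(3,6,10)$ of \cite{VRJK}, we get $P_{ESC}\sim595\,\epsilon^4$ and $P_{SR}\sim120\,\epsilon^4$.
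\end{note}

Some restriction on the code is needed in Theorem~\ref{thm:true}, unless every \#P problem can be solved in polynomial time.

\begin{thm}[Hardness for Arbitrary Codes]\label{thm:hard}
The following problem is \#P-hard under Turing reductions. Given a finite field of characteristic two, a parity-check matrix of a linear rate-optimal $(1,b,\tau)$ ESC over it, and a rational $\epsilon$, compute the true BEP over PEC$(\epsilon)$.
\end{thm}

\begin{IEEEproof}
Counting the forests (acyclic edge sets) of a loopless graph is \#P-hard; it is the evaluation of the Tutte polynomial at $(2,1)$ \cite{JVW}. Take a loopless graph with $\nu\ge1$ edges. Row-reduce its incidence matrix over $\F_2$ and add or delete zero rows. This gives a $\nu\times\nu$ matrix $M$ whose independent column sets are the forests.

Set $a=1$, $b=\nu+1$ and $\tau=\nu b$. Identify the edges with the positions $Y=\{b+1,2b+1,\dots,\nu b+1\}\subseteq T_1$. Let $H$ be the staircase with free entries $\gamma^{jt}$, with $\gamma$ as in Lemma~\ref{lem:exist}. The irreducible binary polynomials $x^{2\cdot3^l}+x^{3^l}+1$ \cite{lint} supply such a $\gamma$ of polynomial degree. Obtain $H'$ from $H$ by replacing $H_Y$ with $H_YM$. Let $\calc$ and $\calc'$ be the two codes.

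We claim that $\rank H'_U=\rank H_U$ whenever $U\cap Y$ is a forest. Column operations over $\F_2$ make the columns of $M$ indexed by $U\cap Y$ have their last nonzero entries in distinct rows. Let $Y'\subseteq Y$ index those rows. The columns of $H'_{U\cap Y}$ then span the same space as certain vectors $B_t$, $t\in Y'$, where $B_t(j)$ is $\gamma^{jt}$ plus lower powers of $\gamma$. Putting $B_t$ in column $t$ of $H$ for each $t\in Y'$ gives a superregular staircase, by Lemma~\ref{lem:exist}. Lemma~\ref{lem:rank} therefore yields
\[
\rank H'_U=b+\min_jd_j\big((U\setminus Y)\cup Y'\big).
\]
This equals $\rank H_U$, because $Y\subseteq T_1$ and $|Y'|=|U\cap Y|$. The claim follows.

Let $E$ be an erasure pattern. If $E\cap Y$ is not a forest, it supports a nonzero codeword of $\calc'$, and $E$ is not corrected. Otherwise, the claim applies to all the sets $U_i$ and $U_i\setminus\{i\}$, since $U_i\cap Y\subseteq E\cap Y$. So $\calc'$ corrects $E$ if and only if $E\cap Y$ is a forest and $\calc$ corrects $E$. A pattern of span at most $b$ meets $Y$ at most once, so $\calc'$ is an ESC.

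Let $N_m$ be the number of patterns of weight $m$ that $\calc'$ corrects. The true BEP is $1-\sum_mN_m\epsilon^m(1-\epsilon)^{n-m}$, so its values at $n+1$ distinct points of $(0,1)$ determine all $N_m$. Whether $\calc$ corrects $E$ depends on $E\cap Y$ only through its size. Hence, for $m\le\nu$,
\[
N_m=\sum_{j=0}^{m}F_j\,\kappa_{j,m-j}.
\]
Here $F_j$ is the number of forests with $j$ edges, and $\kappa_{j,l}$ is the number of $l$-subsets of $[n]\setminus Y$ whose union with the first $j$ elements of $Y$ is corrected by $\calc$.

The numbers $\kappa_{j,l}$ are computed in polynomial time from the trellis of Theorem~\ref{thm:true}: fix the bits on $Y$, add a weight counter, and count the paths that end with $u=0$ and flag $0$. Finally $\kappa_{j,0}=1$, because the pattern in question has no erasure in $[b]$ and has $q_{\delta+1}=(j-\nu)^+=0$. The system is thus triangular with unit diagonal, and solving it gives $\sum_jF_j$.
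\end{IEEEproof}

\section{Diagonally Embedded ESC over the GE Channel}\label{sec:de}

By stationarity it suffices to study the packet sent at time $k$. Its message symbol $x_i(k)$, $i\in[k]$, lies on the diagonal that starts at time $k-i+1$. Diagonals carry separate messages, so each is decoded on its own. We consider two decoders, both of which output all unerased symbols.
\begin{itemize}
\item The \emph{successive decoder} handles the erased symbols of a diagonal in order. It recovers $c_i$ if $c_i$ is determined by the symbols outside $U_i$. After its first failure, the remaining erased symbols of that diagonal are lost. This is how errors propagate.
\item The \emph{ML decoder} outputs every symbol that is determined by the packets received up to its deadline.
\end{itemize}
Denote their packet-erasure probabilities by $PEP_{succ}$ and $PEP_{ML}$, and put
\[
P_{DE}=P\big(E_k=1\text{ and some }t\in[k]\text{ is critical in }E_1^{k+\tau}\big).
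\]

\begin{thm}[PEP with Error Propagation]\label{thm:de}
The number $P_{DE}$ can be computed exactly in $O(a^2\tau^3)$ operations. Every rate-optimal ESC satisfies
\[
PEP_{ML}\le PEP_{succ}\le P_{DE}\le k\,P_{ESC}(n,a,b,\tau),
\]
and every superregular ESC satisfies $PEP_{succ}=P_{DE}$.
\end{thm}

\begin{IEEEproof}
Take the trellis $\mathcal T$ with $r=1$ and $\tilde x=x$. Allow the flag to be raised only in the sections $c\le k$, and delete the edges of section $k$ that have $x_1=0$. Since $k\le\tau$, the proof of Theorem~\ref{thm:main} shows that this trellis recognizes the event defining $P_{DE}$. The cost follows as before.

The first inequality holds because every symbol output by the successive decoder is also output by the ML decoder. For the last, use the union bound, stationarity and Lemma~\ref{lem:crit}.

For the middle inequality, suppose that the successive decoder loses $x_i(k)$. Then $E_k=1$, and the first failure on that diagonal occurs at some time $t\in[k]$. If $t$ were not critical, the erasures of the diagonal at the times $[t,t+\tau]$ would have weight at most $a$ or span at most $b$. The ESC property would then recover the symbol at time $t$. So $t$ is critical.

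Now let the code be superregular, let $E_k=1$, and let $t\in[k]$ be critical. The diagonal that starts at time $t$ covers $[t,t+\tau]$. Its pattern has $e_1=1$, $q_1>0$ and $q_1+w(e_1^b)>a$. By part 1 of Lemma~\ref{lem:patterns}, its first symbol is not recovered. Hence the erased message symbol $x_{k-t+1}(k)$ on that diagonal is lost, which gives $PEP_{succ}\ge P_{DE}$.
\end{IEEEproof}

The ML decoder can recover a symbol even after an earlier one was lost. Let $D_i$ be the event that it loses $x_i(k)$, and put $p_i=P(D_i)$. Then $PEP_{ML}=P(\bigcup_iD_i)$, so
\[
\max_ip_i\le PEP_{ML}\le\min\Big\{P_{DE},\ \sum_ip_i\Big\}.
\]

\begin{thm}[ML Decoding]\label{thm:ml}
For a superregular ESC, the probabilities $p_1,\dots,p_k$ can be computed exactly in $O(\tau^3)$ operations. For $\eta,\zeta\in(0,1)$, a randomized algorithm estimates $PEP_{ML}$ to within a factor $1\pm\eta$, with probability at least $1-\zeta$. It uses $O(\tau^3\eta^{-2}\log(2/\zeta))$ operations and biased coin tosses, however small $PEP_{ML}$ is.
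\end{thm}

\begin{IEEEproof}
Let $e_1^n$ be the pattern on the diagonal of $x_i(k)$. Put $U=\{t\in[n]:e_t=1\text{ or }t>i+\tau\}$, $d_j=d_j(U)$ and $\theta=\theta(i)$, and define
\[
\Delta_j=d_j-\min\{d_{j'}: j'\le j,\ j'<\theta\}.
\]
By Lemma~\ref{lem:rank}, $D_i$ occurs if and only if $e_i=1$ and $\Delta_j>0$ for all $j\in[\theta,b]$. With $\lambda_j=|U\cap(T_j\setminus T_{j-1})|-1$, we have $\Delta_0=0$ and
\[
\Delta_j=\begin{cases}(\Delta_{j-1}+\lambda_j)^+,& 1\le j<\theta,\\ \Delta_{j-1}+\lambda_j,& j\ge\theta.\end{cases}
\]
The order \eqref{eq:order} reads $T_1$, then $T_2\setminus T_1$, and so on. A single counter in $[0,n]$ therefore follows this recursion. Delete the edges that would give $e_i=0$, or $\Delta_j\le0$ for some $j\ge\theta$. The resulting trellis recognizes $D_i$ and has size $O(\tau^2)$, so Lemma~\ref{lem:trellis} gives $p_i$ in $O(\tau^2)$ operations.

For the estimate we use the method of Karp, Luby and Madras \cite{KLM} for unions of events. If $S=\sum_ip_i$ is zero, output $0$. Otherwise choose $i$ with probability $p_i/S$, and draw $E_1^{k+n-1}$ conditioned on $D_i$. Lemma~\ref{lem:trellis} does this once the two tracks are extended by unconstrained sections for the times before and after the diagonal. In-degrees are bounded, so a draw takes $O(\tau)$ operations.

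Let $Z$ be the reciprocal of the number of events among $D_1,\dots,D_k$ that hold for the sample. It is found in $O(\tau^2)$ operations. Each pattern $e$ in the union contributes exactly $P(e)/S$ to $\mathbb E Z$, so $\mathbb EZ=PEP_{ML}/S$. Since $1/k\le Z\le1$, the Chernoff bound shows that $S$ times the mean of $\lceil3k\eta^{-2}\ln(2/\zeta)\rceil$ independent copies of $Z$ has the required accuracy.
\end{IEEEproof}

\subsubsection*{Choosing $a$ and $b$ for a given delay and reliability target}
For a fixed $\tau$ there are $O(\tau^2)$ pairs $(a,b)$. The pair of highest rate that meets a target on $P_{ESC}$, $P_{SR}$ or $P_{DE}$ can therefore be found exactly in polynomial time. A selection based on the upper bound in \eqref{eq:old}, as in \cite{VRJK}, can discard pairs that meet the target by a wide margin (Remark~\ref{rem:gap}).

\section{Conclusion}\label{sec:concl}

We have computed the BEP of \cite{VRJK} exactly, in polynomial time for $n=O(\tau)$. For superregular ESCs we have also computed the true BEP and, under DE with successive decoding, the PEP including error propagation. Three questions remain. We do not know whether $P_{ESC}$ can be computed in polynomial time when $n/\tau$ is unbounded. For ML decoding we obtain the PEP only approximately. Finally, small-field constructions such as those of \cite{KSK} need not be superregular, and for them our results give only upper bounds on the true BEP and the PEP.

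\end{document}
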